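# A dichotomy for Murty's fundamental problem in linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murty's fundamental problem asks whether a system $Ax=b$, $x\ge0$ has a feasible basis containing some prescribed columns. Murty showed that it can express the travelling salesman problem. We determine its complexity, for rational data written in binary, on every class of matrices defined by a minor-closed class of column matroids. There are four obstructions: the graphs $K_{2,t}$, chains of four-point lines, crossed ladders and the uniform matroids $U_{t,2t}$. If the class contains one of these families entirely, the problem is NP-complete, even with two prescribed columns and a bounded nondegenerate system. On every other such class the required bases can be found and counted in polynomial time, with an exponent depending on the class.

## 1. Introduction

**1.1.** Let $A$ be a rational $m\times n$ matrix of rank $m$ and let $b$ be a rational vector. A basis $B$ of the system
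$$Ax=b,\qquad x\ge 0 \tag{1}$$
is *feasible* if $B^{-1}b\ge0$. The system is *nondegenerate* if $B^{-1}b>0$ for every feasible basis, and *bounded* if its solution set is bounded. Suppose that $r$ columns are declared *special*. Following Murty [11], we call a feasible basis containing all of them a *desired basis*. The *fundamental problem* is to decide whether one exists.

**1.2.** The main theorem of [11] identifies the tours of cost at most $\beta$ with the desired bases of an assignment system that has one extra equation and one special column per city. Hence the fundamental problem is NP-complete [6, MP4]. It is polynomial when $m$ or $n-m$ is fixed; see also the survey [10].

Related questions are hard as well. These include finding a cheapest feasible basis through one given column [12] and finding a vertex with partly prescribed support [5]. The work closest to ours is that of Reimers and Stougie [15]. They enumerate the vertices of a polytope in output-polynomial time when the column matroid has bounded branch-width, and show that the support question stays NP-hard in that case.

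These results give particular hard and easy cases. We strengthen Murty's theorem to a classification of all minor-closed classes.

**1.3.** Matroid terminology follows [14]. Let $M(A)$ be the column matroid of $A$. Its minors arise by fixing variables at zero and eliminating variables by pivoting. Throughout, $\mathcal M$ is a class of rationally representable matroids closed under minors and isomorphism. The problem *on $\mathcal M$* has as its inputs all instances with $M(A)\in\mathcal M$. This membership is assumed, not tested.

A *link* is a connected matroid with two distinguished elements $p,q$. There are three *basic links*:

- a triangle containing $p$, with $q$ added parallel to $p$;
- the four-point line $U_{2,4}$;
- $M(K_4)$, with $p$ and $q$ disjoint edges.

A *chain* is formed from a sequence of links by 2-summing the element $q$ of each with the element $p$ of the next, and deleting the two unused distinguished elements. The chains of $t$ copies of the three basic links are denoted by $M(K_{2,t})$, $\Lambda_t$ and $\Xi_t$, respectively. The last is the cycle matroid of the *crossed ladder*, which has $t+1$ levels of two vertices each and all four edges between consecutive levels.

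Call $\mathcal M$ *tame* if for some $t$ it contains none of
$$M(K_{2,t}),\qquad \Lambda_t,\qquad \Xi_t,\qquad U_{t,2t}. \tag{2}$$
Each family increases in the minor order, so a class that is not tame contains a whole family.

**1.4. Theorem.** *(i) If $\mathcal M$ is not tame, the fundamental problem on $\mathcal M$ is NP-complete, even for bounded nondegenerate systems with $r=2$.*

*(ii) If $\mathcal M$ is tame, the problem on $\mathcal M$ is solvable in polynomial time, for arbitrary $b$ and arbitrarily many special columns. One can also count the desired bases, and find one of least linear cost, in polynomial time.*

The value $r=2$ is the least possible for bounded systems, since there any one column can be pivoted into a feasible basis. The reductions use numbers written in binary, and strong NP-completeness is not claimed. Part (i) is proved in Section 2. Section 3 deduces part (ii) from a structure theorem, which is proved in Sections 4–6.

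## 2. Classes that express the travelling salesman problem

**2.1.** We reduce from the NP-complete partition problem [6]: given positive integers $a_1,\dots,a_k$ with sum $2h$, is there a set $I$ with $\sum_{i\in I}a_i=h$? Put $a_0=1$ and consider, in nonnegative variables,
$$x_i+y_i=a_i\quad(0\le i\le k),\qquad \sum_{i=0}^k x_i=h+\tfrac12. \tag{3}$$
The special columns are those of $x_0$ and $y_0$. The encoding of subset sums by transportation constraints goes back to [1]. The matrix $A^0$ of (3) is totally unimodular, has $n=2k+2$ columns, and represents $M(K_{2,k+1})$. Put $\sigma=2h+1$.

**2.2. Lemma.** *Change each entry of $A^0$ by at most $1/(8n^2\sigma)$. The resulting system is bounded and nondegenerate. It has a desired basis if and only if the partition problem has a solution.*

*Proof.* Adding the first $k+1$ equations shows that the coordinates of a feasible point sum to at most $2\sigma$. So the point satisfies each equation of (3) with error at most $1/(4n^2)$. Every pair $x_i,y_i$ therefore contains a positive variable. Some pair contains two, since otherwise $h+\frac12$ would be within $(k+2)/(4n^2)$ of an integer. This proves nondegeneracy. It also shows that a desired basis consists of $x_0,y_0$ and exactly one variable from each other pair.

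Take any such choice, and let $I$ be the set of $i\ge1$ for which $x_i$ is chosen. This is a basis of $A^0$. In its basic solution the variable chosen from pair $i\ge1$ equals $a_i$, while
$$x_0=h+\tfrac12-\sum_{i\in I}a_i,\qquad y_0=1-x_0.$$
The solution is feasible exactly when $I$ solves the partition problem. All its basic entries have absolute value between $\frac12$ and $\sigma$. The basis inverse has entries $0,\pm1$, so the perturbed basis is nonsingular and its solution differs by at most $\frac17$ in each entry. No sign changes. ∎

**2.3.** The lemma settles three families. For $M(K_{2,t})$ no perturbation is needed.

For $\Lambda_t$, add $\varepsilon\sum_{j<i}x_j$ to the left side of the equation $x_i+y_i=a_i$, where $\varepsilon=1/(8n^2\sigma)$. Write $s_i=\sum_{j\le i}x_j$. The kernel of the new matrix is described by
$$s_{i-1}+x_i-s_i=0,\qquad \varepsilon s_{i-1}+x_i+y_i=0\qquad(0\le i\le k),$$
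with $s_{-1}=s_k=0$. For each $i$ these two equations represent $U_{2,4}$. Eliminating the shared variables performs the 2-sums, so the matroid is $\Lambda_{k+1}$.

For uniform matroids use $A^0+\varepsilon V$, where $V_{ij}=j^{\,i}$. Every maximal minor of $V$ is nonzero. Thus every maximal minor of $A^0+\varepsilon V$ is a nonzero polynomial in $\varepsilon$, with integer coefficients of polynomial length. By Cauchy's root bound we can compute a positive $\varepsilon$ of polynomial length that lies below all their positive roots and is small enough for 2.2. The matroid is then $U_{k+2,2k+2}$, a minor of $U_{k+2,2k+4}$.

**2.4.** For $\Xi_t$, take a crossed ladder with levels $0,\dots,k+1$, directed toward the higher levels. Add a sink $z$, with a special arc to $z$ from each vertex of the last level. The matroid of this network is a restriction of $\Xi_{k+2}$.

Put $F=2h+2$. Give supply $F$ to both vertices of level $0$, supplies $a_i$ and $-a_i$ to the vertices of level $i$ for $1\le i\le k$, and supply $\frac12-F$ to both vertices of the last level. Increase each of these $2k+4$ supplies by $1/(8k+16)$, and let $z$ absorb the total.

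The flow system is bounded because the network is acyclic. Its bases are spanning trees. The flow on a tree arc is, up to sign, the supply of a nonempty set avoiding $z$. This is never zero, so the system is nondegenerate.

Deleting $z$ from a desired tree leaves two subtrees of positive supply, each with one vertex of the last level. By the choice of $F$, each has a vertex of level $0$. Being connected, each has exactly one vertex on every level. Their supplies are then $\frac58+d$ and $\frac58-d$, where $d$ is a signed sum of all of $a_1,\dots,a_k$. Hence $d=0$. Conversely, a vanishing signed sum gives two such paths, and all their flows are positive. This proves Theorem 1.4(i). ∎

**2.5. Corollary.** *On any minor-closed class that is not tame, the existence of a tour of cost at most $\beta$ can be expressed in polynomial time as a fundamental problem with two special columns and a bounded nondegenerate system.*

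## 3. Algorithm for the tame classes

**3.1.** For a matroid on $E$ with rank function $\operatorname{rk}$, put
$$\lambda(X)=\operatorname{rk}X+\operatorname{rk}(E-X)-\operatorname{rk}E.$$
A *branch-decomposition* is a cubic tree with leaf set $E$. Its width is the largest value of $\lambda(X)+1$ over the sets $X$ cut off by an edge. The *branch-width* is the least possible width.

**3.2. Theorem.** *If $\mathcal M$ is tame, there is a constant $d$ such that every $n$-element member has branch-width at most $d$ and at most $(n+1)^d$ hyperplanes.*

Assuming this, we prove Theorem 1.4(ii). We use dynamic programming over a branch-decomposition, as in [3, 15]. The bound on hyperplanes keeps the number of states polynomial, however large the data are.

**3.3.** For fixed $d$, the algorithm of Oum and Seymour [13] finds a branch-decomposition of width at most $3d+1$ in polynomial time. Rooting it gives a binary tree of column sets $X$, with root $E$ and singleton leaves, such that $\lambda(X)\le w:=3d$.

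For any $X$ we can list the hyperplanes of $M(A)|X$ by adding one element at a time. Indeed, a hyperplane on $X\cup\{e\}$ is spanned by $F$ or $F\cup\{e\}$, where $F$ is an intersection of at most two hyperplanes on $X$. By 3.2 all these lists have polynomial size. Intersecting at most $w$ hyperplanes, we obtain the list $\mathcal F(X)$ of all subspaces that are spanned by columns in $X$ and have codimension at most $w$ in the span of $X$.

A *state* at $X$ is a pair $(U,y)$ such that $U\in\mathcal F(X)$ and $y$ is the projection of $b$ onto $U$ along some complementary subspace in $\mathcal F(E-X)$. There are polynomially many states, each of polynomial length. Every basis $B$ satisfies $|B\cap X|\ge\operatorname{rk}X-w$, and likewise for $E-X$. So $B$ and its basic solution $x$ determine the state $(\operatorname{span}(B\cap X),A_Xx_X)$.

**3.4.** At a leaf $e$, accept $(\{0\},0)$ if $e$ is not special. If $A_e\ne0$, also accept the states $(\operatorname{span}A_e,\alpha A_e)$ with $\alpha\ge0$. At an inner node, accept $(U,y)$ if its children have accepted states with
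$$U=U_1\oplus U_2,\qquad y=y_1+y_2.$$

A derivation of the root state $(\mathbb Q^m,b)$ selects a basis containing the special columns and writes $b$ as a nonnegative combination of it. Conversely, by 3.3 each desired basis gives exactly one derivation. Storing at each state the number of derivations and a cheapest one completes the algorithm. ∎

**3.5. Corollary.** *If $\mathrm P\ne\mathrm{NP}$, the fundamental problem is polynomial on a minor-closed class if and only if its members have polynomially many hyperplanes.*

*Proof.* Each basic link has two cocircuits containing $p$ and $q$. So the chains in (2) have at least $2^{t-2}$ hyperplanes, as does $U_{t,2t}$. Now apply 1.4 and 3.2. ∎

## 4. Preliminaries to the structure theorem

**4.1.** Fix a tame class $\mathcal M$ and a value $t\ge2$ as in 1.3. From now on $M\in\mathcal M$, and $N=M^*$ is its dual. Both are regarded as configurations of rational vectors. Subscripts indicate the matroid where necessary.

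Write $\langle X\rangle$ for the span of $X$ and put $\sqcap(X,Y)=\dim(\langle X\rangle\cap\langle Y\rangle)$. Sets are *mutually skew* if their spans form a direct sum. The function
$$\lambda(X)=\operatorname{rk}_MX+\operatorname{rk}_NX-|X| \tag{4}$$
is symmetric, submodular, the same for $M$ and $N$, and does not increase in minors. For disjoint $X,Y$, let $\kappa(X,Y)$ be the minimum of $\lambda(Z)$ over $X\subseteq Z\subseteq E-Y$.

In passing to $M/J\setminus J'$, the connectivity of a surviving set $Y$ drops by $\sqcap_M(Y,J)+\sqcap_N(Y,J')$. This loss is monotone in $Y$. Suppose that only elements of $W$ are removed, that $X$ is what remains of $W$, and that $\lambda'$ is the new connectivity function. Comparing the losses of $E-W-Z$ and $E-W$ gives
$$\lambda'(X\cup Z)-\lambda'(X)\ \ge\ \lambda(W\cup Z)-\lambda(W)\qquad(Z\subseteq E-W). \tag{5}$$

A basis $B$ gives a representation $[I\mid\Phi]$. The *tableau* $\Phi$ has rows indexed by $B$ and columns by $E-B$. Its submatrices are tableaux of minors, and its transpose is a tableau of the dual. The number $\lambda(L)$ is the sum of the ranks of the two submatrices joining $L$ to $E-L$. The nonzero entries define the bipartite *tableau graph* on $E$, which is connected exactly when the matroid is.

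**4.2.** Besides Ramsey's theorem and the Erdős–Rado sunflower lemma, we use the following published results.

**(F1)** Tutte's linking theorem, in the form given in [8]. For disjoint $X,Y$ there is $J\subseteq E-X-Y$, skew to $X$ and skew to $Y$, after whose contraction $\sqcap(X,Y)$ equals the original $\kappa(X,Y)$.

**(F2)** A connected matroid with at least three elements is a 2-sum, along a tree, of circuits and cocircuits with at least three elements and 3-connected matroids with at least four. No two circuits and no two cocircuits are adjacent [2]. Any two elements of a 3-connected matroid with at least four elements lie in a $U_{2,4}$-minor or an $M(K_4)$-minor [17].

**(F3)** For fixed $t,u,k$, a matroid of sufficiently large rank has $k$ disjoint cocircuits, or has as a minor $U_{t,2t}$, $M(K_u)$ or the bicircular matroid $B(K_u)$ [9].

**(F4)** In a minor-minimal matroid of branch-width greater than $k\ge2$, if $\lambda(Z)=\ell<k$, then $Z$ or $E-Z$ has at most $6^\ell$ elements [7].

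**(F5)** Matroids whose circuits have bounded size have bounded branch-width [4].

**(F6)** A family of sets *shatters* $X$ if every subset of $X$ is its intersection with some member. A family on $n$ points that shatters no set of size $d+1$ has at most $(n+1)^d$ members [16].

For large $u$, both $M(K_u)$ and $B(K_u)$ have an $M(K_{2,t})$-minor. For the latter, use a star with a loop at every vertex, and delete the central loop. So members of $\mathcal M$ of large rank have many disjoint cocircuits.

The grid theorem of Geelen, Gerards and Whittle [8] would give the branch-width bound in 3.2 for classes representable over a fixed finite field. Tame classes may contain arbitrarily long lines, so we argue directly. Our use of linking and of (F4) follows the approach of that paper.

**4.3. Lemma.** *Let $\Phi$ be a tableau of $M$ or $N$. There is a function $\varphi$, depending only on $t$, for which the following hold.*

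*(a) If any $t$ columns from a given set are independent on $k$ fixed rows, the set has at most $\varphi(k)$ members. The same holds with rows and columns exchanged. A subset of $E$ of rank at most $k$ with no circuit of size at most $t$ also has at most $\varphi(k)$ members.*

*(b) Given $h$ and $\ell$, any sufficiently long sequence of disjoint subsets of $E$ of size at most $h$ has a subsequence of length $\ell$ with this property: in the subtableau on its union, every initial union has $\lambda\le2h^2t$.*

*Proof.* No $t\times2t$ or $2t\times t$ submatrix has all its minors of order $t$ nonzero, since this would give a $U_{t,2t}$-minor.

For (a), colour each $t$-set of columns by $t$ of the fixed rows on which it is nonsingular. No $2t$ columns are monochromatic, so Ramsey's theorem applies. For the last assertion use a tableau of the subset and increase $\varphi(k)$ by $k$.

For (b), number the rows and the columns of each set from $1$ to $h$, padding with zeros. Given $2t$ sets in order, record for each $\alpha,\beta$ whether the $\alpha$th rows of the first $t$ and the $\beta$th columns of the last $t$ form a singular matrix. Record the same with first and last exchanged. In a homogeneous subsequence of length at least $3t$, all these matrices are singular. The entries across any cut then split into $2h^2$ submatrices of rank less than $t$. ∎

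**4.4. Lemma.** *Fix $w$ and a function $f$. In any matroid, let $G_1,G_2,\dots$ be a sufficiently long sequence with $\sqcap(G_i,G_1\cup\dots\cup G_{i-1})\le w$ for all $i$. Then, for some $a\ge0$, there are $f(a)$ sets after $G_a$ that are mutually skew when $G_1\cup\dots\cup G_a$ is contracted.*

*Proof.* Use induction on $w$, the case $w=0$ being clear. Try to choose $f(0)$ mutually skew sets in order, starting with $G_1$. If $G_b$ was chosen last, inspect as many of the following sets as the lemma requires for $w-1$ and the function $a\mapsto f(a+b)$. If one is skew to the union of those chosen, choose it. Otherwise contracting $G_1\cup\dots\cup G_b$ lowers the bound to $w-1$ on all the inspected sets, and induction applies. ∎

**4.5. Lemma.** *Let $G_1,\dots,G_k$ be mutually skew in $M/K$, with $\sqcap_M(K,\bigcup G_i)\le w$. Suppose that each $M|G_i$ is connected, and that no $G_i$ is spanned by $K$ or skew to $K$. Then $k\le(t-1)w$.*

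*Proof.* Let $P_i$ be the nonempty set of elements of $G_i$ outside $\langle K\rangle$. If $P_i$ were skew to $K$, connectivity would force $P_i=G_i$, contrary to hypothesis. So choose a nonzero $v_i\in\langle P_i\rangle\cap\langle K\rangle$.

The $v_i$ span at most $w$ dimensions. Relative to a basis chosen from $K$, there are therefore at most $w$ coordinates such that every $v_i$ is nonzero in one of them. If $k>(t-1)w$, some basis element $e$ occurs in $t$ of the $v_i$. Contract the other basis elements. Each of these $t$ sets $P_i$ now spans $e$ and has no element parallel to $e$. We get $t$ circuits through $e$, of size at least three, that are mutually skew after contracting $e$. Contracting them to triangles and deleting $e$ gives $M(K_{2,t})$. ∎

## 5. Long sequences of separations

**5.1. Lemma.** *Suppose that the link $(M,p,q)$ has no basic link as a minor with the same distinguished elements. Then $N$ has a circuit*
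$$D=\{p=d_0,d_1,\dots,d_k,d_{k+1}=q\},$$
*scaled so that $\sum d_i=0$, with the following properties.*

*(a) The set $E-D$ is partitioned into branches that are mutually skew in $N/D$. The span of each branch meets $\langle D\rangle$ in the line of one of the independent vectors $s_j=d_0+\dots+d_j$, $0\le j\le k$.*

*(b) Every circuit $C$ of $N$ meets at most two branches, and meets $D$ in at most two intervals. The set $C-D$ is a union of at most two circuits of $N/D$.*

*Proof.* In the tree (F2) of $N$, consider the path from $p$ to $q$. Each node on it, with its two elements leading toward $p$ and $q$, is a minor of $(N,p,q)$. The matroid $M(K_4)$ with two adjacent distinguished edges has the first basic link as a minor. So (F2) and duality show that all nodes on the path are circuits or cocircuits.

A circuit node on the path has no neighbour off the path. Otherwise the attached matroid, being connected and not a circuit, has a $U_{1,3}$-minor through its basepoint. This gives the dual of the first basic link.

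Let $D$ consist of $p$, $q$ and the elements of $E$ in the circuit nodes, in path order. Everything else is attached at cocircuit nodes, whose elements are parallel to the vectors $s_j$. The attached subtrees and remaining single elements are the branches. This proves (a).

For (b), a circuit inside one branch has nullity at most two in $N/D$, as required. Suppose $C$ is not inside a branch. In its linear dependency, each branch that it meets contributes a nonzero multiple of some $s_j$. If two use the same $s_j$, then $C$ lies in those two branches. Otherwise the coefficient of $d_i$ changes exactly after the indices $j$ that are used. If there were three successive such indices, the coefficient would be nonzero on one of the two intervals between them. That interval and the parts of $C$ in its two end branches would form a dependent proper subset of $C$. Thus at most two branches are met, and each contributes nullity one in $N/D$. ∎

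**5.2.** A *marking* of $N$ is a family of *marks* of one of two kinds.

- **First kind:** elements forming a set shattered by the circuits of $N$.
- **Second kind, with constant $c$:** mutually skew triangles of $N$, all spanned by a set $C$ that is disjoint from them and is a union of at most $c$ circuits or single elements.

A subfamily of a marking is a marking. A *marked path of width at most $w$ and length $\ell$* is an ordered partition $(E_1,\dots,E_\ell)$ of $E$, together with a marking having one mark inside each block, such that $\lambda(E_1\cup\dots\cup E_i)\le w$ for all $i$. These initial unions are its *cuts*.

**5.3. Lemma.** *Let $N$ have a marking of size $\ell$. Perform one of these operations:*

*(a) contract a set $R$ disjoint from the marks, with $\lambda(R)\le k$;*

*(b) contract a circuit $D$ as in 5.1;*

*(c) pass to a suitably chosen connected component.*

*Then some subfamily of the marks is a marking of the same kind in the result. Its constant is bounded in terms of $c$ and $k$, and for fixed $c,k$ its size tends to infinity with $\ell$.*

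*Proof.* In (a), each circuit of $N$ becomes a union of at most $k+1$ circuits. In (b), it becomes a union of at most two.

*First kind.* In (b), at most four marks lie in $D$, by the statement about intervals. Discard them. In both (a) and (b), every subset of the remaining marks is a union of boundedly many traces of new circuits. So the number of traces is exponential in $\ell$, and (F6) gives a large shattered subset. For (c), all marks lie in one circuit, hence in one component. Discarding one mark ensures that the empty trace also occurs there.

*Second kind.* Suppose a subspace meets the span of the triangles in dimension at most $k$. Discarding at most $k$ triangles makes the intersection zero. This proves (a). Part (c) holds because $C$ meets at most $c$ components.

For (b), let $R'$ be the union of the at most $2c$ branches met by $C$, and put $\Sigma=\langle R'\rangle\cap\langle D\rangle$. Then $\dim\Sigma\le2c$. An element of $D-C$ spanned by $C$ lies in $\langle C\cap D\rangle+\Sigma$. Since $D$ is a circuit, there are at most $2c+1$ such elements. Discard the triangles containing them.

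Any remaining triangle element outside $R'$ is parallel to some $s_j$, by 5.1(a). Three such elements cannot form a triangle. So a remaining triangle not contained in $R'$ has an element in $\Sigma$, and there are at most $2c$ of these triangles. The others lie in $R'$. After discarding at most $2c$ more, their union is skew to $D$, and they form a marking of $N/D$. ∎

**5.4. Theorem.** *For fixed $w$ and $c$, marked paths of width at most $w$ in the duals of members of $\mathcal M$ have bounded length.*

*Proof.* Fix the kind of marking. Suppose the statement fails, and choose the least $w$ for which it fails for some $c$. By 5.3(c), $w\ge1$. The choice of $w$ gives:

(∗) For every constant, marked paths of width at most $w-1$ have bounded length.

*Step 1: skew pieces of full width.* Take a very long marked path. By 5.3(c) we may assume that $M$ is connected. Group the blocks into many consecutive windows, each with many marks. A window $Z$ has $\lambda(Z)\le2w$. Applying 5.3(a) and (c) to $(M|Z)^*=N/(E-Z)$, we find in each window a set $G$ such that $M|G$ is connected and $(M|G)^*$ has a large marking. The rank of $M|G$ is at least the number of these marks, so we may assume it exceeds $w$.

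By 4.4, many of these sets are mutually skew in $M/K$, where $K$ is a union of earlier ones. Their union has local connectivity $\sqcap$ at most $w$ with $K$. By 4.5, all but $(t-1)w$ of them are skew to $K$. We thus obtain as many sets $G_1,G_2,\dots$ as we wish, in path order and mutually skew in $M$. By (∗), there is a cut $L_i$ inside the window of $G_i$ with
$$\lambda_{M|G_i}(L_i\cap G_i)=w. \tag{6}$$

*Step 2: the tableau graph.* Extend bases of the $G_i$ to a basis of $M$, and let $H$ be the tableau graph. It is connected. Each $G_i$ induces the connected tableau graph of $M|G_i$, and no edge joins two different $G_i$.

By (6), each of the two submatrices across $L_i$ attains its full rank on the rows and columns in $G_i$. Hence *both ends of any edge crossing $L_i$ have a neighbour in $G_i$*. In particular, no edge incident with $G_i$ crosses $L_{i-1}$ or $L_{i+1}$. So all neighbours of $G_i$ lie in $L_{i+1}-L_{i-1}$.

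*Step 3: a chain.* Let $Q_a$ be a shortest path in $H$ from $G_{4a}$ to $G_{4a+4}$. Among its interior vertices, only the first has a neighbour in $G_{4a}$, and only the last has one in $G_{4a+4}$. By Step 2, no edge of $Q_a$ except the first can cross $L_{4a}$, and none except the last can cross $L_{4a+4}$. So the interior lies in $L_{4a+4}-L_{4a}$.

Step 2 also shows that this interior has no neighbour in any other $G_{4b}$. Moreover, an edge between two different interiors must join the last interior vertex of one path to the first of the next.

Choose an edge $e_a$ of $Q_a$ crossing $L_{4a+2}$. Its ends lie in $L_{4a+3}-L_{4a+1}$. It is a bridge in the subgraph induced by all the $G_{4a}$ and $Q_a$. Let $\Gamma_a$ be the minor given by the part between $e_{a-1}$ and $e_a$, together with the outer ends $p,q$ of these edges. A bridge in a tableau graph displays a 2-sum. Thus $M$ has the chain of the links $\Gamma_a$ as a minor.

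*Step 4: each link contains a basic link.* Suppose that $\Gamma=\Gamma_a$ does not, and put $G=G_{4a}$. We first lift the marking of $(M|G)^*$ to $\Gamma^*$. Since $\Gamma|G=M|G$, each circuit of $(M|G)^*$ extends to a circuit of $\Gamma^*$ by adding elements outside $G$. This suffices for the first kind.

For the second kind, the marks are mutually skew triangles in both $N$ and $(M|G)^*$, hence also in the intermediate minor $\Gamma^*$. Only two vertices of $\Gamma$ outside $G$ have neighbours in $G$. Extend the circuits in $C$ and add these two vertices to $C$ as single elements. The tableau shows that the resulting set spans the triangles in $\Gamma^*$.

Now take $D$ from 5.1. By 5.3(b), $\Gamma^*/D$ has a large marking with marks in $G$. Every cut of the original path that splits $G$ separates $p$ from $q$, and so splits $D$. Contracting a circuit that meets both sides of a partition lowers its connectivity by at least one. We get a long marked path of width at most $w-1$, contrary to (∗).

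Finally, among $3t$ links, $t$ contain the same basic link. Reduce every other link to the two-element circuit $\{p,q\}$, which has no effect in a 2-sum. This gives one of the chains (2), a contradiction. ∎

**5.5. Corollary.** *There is an integer $s$ such that no dual $N$ of a member of $\mathcal M$ contains disjoint sets $X_1,X_2$, where $X_1$ is a union of $s$ mutually skew triangles, $X_2$ is a circuit, and $\kappa(X_1,X_2)\ge2s$.*

*Proof.* Suppose such sets exist with $s$ very large. By (F1) we may assume that $X_2$ spans $X_1$ and that there are no other elements. Use the tableau with rows $X_2-\{x_0\}$, for some $x_0\in X_2$. Let $V_1,\dots,V_s$ be the planes spanned by the triangles.

We successively choose triangles $T_a$ and disjoint sets $P_a$ of at most $2t$ rows. We require two linear combinations of the rows $P_a$ that vanish on $T_1,\dots,T_{a-1}$ and are independent on $\langle T_a\rangle$.

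At step $a$, take a maximal set $Y$ of unused rows such that any $t$ or fewer are independent on the triangles already chosen. By 4.3(a), $|Y|$ is bounded in terms of $a$. Each other unused row, plus a combination of at most $t-1$ rows of $Y$, vanishes on those triangles. The common kernel of these functionals has dimension at most $|Y|+2t(a-1)$. It therefore meets at most that many $V_i$ nontrivially. Any other $V_i$ supplies $T_a$, and two of the functionals supply $P_a$.

For any subsequence, the subtableau on $x_0$ and the sets $P_a\cup T_a$ has the spanning circuit $\{x_0\}\cup\bigcup P_a$. The triangular pattern of the functionals shows that the $T_a$ remain mutually skew triangles. By 4.3(b) we obtain arbitrarily long marked paths of the second kind, with $c=1$ and width bounded in terms of $t$. This contradicts 5.4. ∎

## 6. Bounding the branch-width

Fix $s$ as in 5.5. We first use that corollary to find cocircuits of bounded rank, and then use it again to bound the branch-width. In 6.1–6.3, unmarked ranks refer to $M$.

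**6.1. Lemma.** *The union of the circuits of $M$ of size at most $h$ through an element $y$ has rank at most a constant $\beta(h)$.*

*Proof.* Otherwise there is a long sequence of such circuits, none spanned by its predecessors, and $y$ is not a loop. Apply 4.4 with $f(a)=tha+2$. Since the circuits share $y$, we have $a\ge1$. The contracted set contains $y$ and has rank at most $ha$. This contradicts 4.5. ∎

**6.2. Lemma.** *There is a constant $\delta$ such that any disjoint cocircuits $D_i$ of $M$ satisfy*
$$\sum_i\operatorname{rk}D_i\le\delta\operatorname{rk}\Big(\bigcup_iD_i\Big).$$

*Proof.* Let $I$ be a union of bases of the sets $D_i$. Elements taken from different $D_i$, one from each, are independent. So a subset of $I$ of rank $k$ has at most $k^2$ elements. By 6.1, each element of $I$ shares a circuit of $M|I$ of size at most $t$ with at most $\beta(t)^2$ others. Thus a fixed positive fraction of $I$ forms a set with no such circuit.

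It remains to show that a member of $\mathcal M$ with no circuit of size at most $t$ has size at most a constant times its rank. Choose an element $y$. By 6.1 and 4.3(a), the circuits of size $t+1$ through $y$ cover at most $\varphi(\beta(t+1))$ elements. Contract $y$ and delete the rest of these elements. The rank drops and no circuit of size at most $t$ appears. Induction finishes the proof. ∎

**6.3. Lemma.** *There is a constant $\gamma$ such that every member of $\mathcal M$ of positive rank has a cocircuit of rank less than $\gamma$.*

*Proof.* Put $\nu(Z)=\operatorname{rk}E-\operatorname{rk}(E-Z)$. This is the nullity of $Z$ in $N$, and $\operatorname{rk}Z=\nu(Z)+\lambda(Z)$.

Let $S$ be the length required in 4.4 for $w=t$ and $f\equiv s+1$. Let $\mu(Z)$ be the least rank of a union of $S$ disjoint cocircuits of $M$ inside $Z$. Apply (F3) to $M/(E-Z)$, and then 6.2 to the cocircuits found. This gives a constant $c$ such that
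$$\nu(Z)>c\quad\Longrightarrow\quad \mu(Z)\text{ exists and }\operatorname{rk}Z>40\mu(Z).$$
Call $Z$ *heavy* if $\nu(Z)>c$, and *light* otherwise. Put $L'=(2s+1)t\,2^{\varphi(c)}$ and $L=SL'$. Choose $\gamma>\max(c,2s,2\delta L)$, and suppose that all cocircuits of $M$ have rank at least $\gamma$.

*Step 1: a well-connected region.* The set $E$ is heavy. Choose a minimal heavy set $Z$ with $\lambda(Z)\le10\mu(Z)$, and write $\mu=\mu(Z)$ and $O=E-Z$. Then $\mu\ge\gamma$ and $\nu(Z)>30\mu$. Every heavy proper subset $Z'$ satisfies
$$\lambda(Z')>10\mu(Z')\ge10\mu. \tag{7}$$
For any $U\subseteq E$, formula (4) gives $\lambda(Z\cap U)+\lambda(Z-U)\le\lambda(Z)+2\lambda(U)$. With (7), this shows that
$$\lambda(U)\le4\mu\quad\Longrightarrow\quad Z\cap U\text{ or }Z-U\text{ is light}. \tag{8}$$

*Step 2: cocircuits of large rank in $M/O$.* Take a maximal disjoint family of cocircuits inside $Z$, each of rank less than $L$ in $M/O$. Suppose it has $j$ members and union $Y_0$. By 6.2,
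$$j\gamma\le\delta\operatorname{rk}Y_0\le\delta(\lambda(Z)+jL).$$
Hence $jL\le\lambda(Z)$ and $\operatorname{rk}Y_0\le20\mu$. So $Z-Y_0$ is heavy and $\lambda(Z-Y_0)\le30\mu$. It follows that $\mu(Z-Y_0)\le3\mu$, by (7) if $Y_0\neq\emptyset$ and trivially otherwise.

Choose disjoint cocircuits $D_1,\dots,D_S$ in $Z-Y_0$ whose union $Y$ has rank at most $3\mu$. Each has rank at least $L$ in $M/O$. By (7), $Y$ is light. Among the sets $W\supseteq Y$ with $W\cap Z$ light, choose one minimizing $\lambda(W)$. Then $\lambda(W)\le3\mu$.

*Step 3: triangles and a circuit.* Choose sets $I_i\subseteq D_i$ of size $L'$ whose union $I$ is independent in $M/O$. Obtain $M_1$ by contracting $W\cap O$ and deleting $(W\cap Z)-I$. Then $I$ is independent in $M_1$. The matroid $Q=M_1/(E-W)$ on $I$ has rank at most $c$. Since $D_i$ is a cocircuit, no element of $I_i$ is spanned in $Q$ by $I-I_i$.

In $Q$, a maximal subset of $I_i$ with no circuit of size at most $t$ has at most $\varphi(c)$ elements. Every element of $I_i$ is spanned by fewer than $t$ of them. So $I_i$ has a subset $F_i$ of rank less than $t$ and size at least $(2s+1)t$.

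By 4.4, after contracting some of the $F_i$, there are $s+1$ others that are mutually skew. Restrict to these. Each is loopless, so it is covered by its fewer than $t$ fundamental cocircuits. It therefore has a $U_{1,2s+1}$-minor. Thus $Q$ has as a minor the direct sum of $s$ copies of $U_{1,3}$ and one copy of $U_{1,2s+1}$.

Perform the same operations in $M_1$, obtaining $M'$. What remains of $W$ is an independent set $X=X_1\cup X_2$ of $M'$. In the dual, $X_1$ consists of $s$ mutually skew triangles and $X_2$ is a circuit of size $2s+1$. By (4), $\lambda'(X_1)=\lambda'(X_2)=2s$.

*Step 4: linking them.* By 5.5, there is a partition $(Z_1,Z_2)$ of $E-W$ with $\lambda'(X_1\cup Z_1)<2s$. Applying (5) to $M'\setminus X$ gives $\lambda(Z_i)\le\lambda(W)+2s\le4\mu$ for both $i$.

If both $Z\cap Z_i$ were light, then $\nu(Z)\le3c+\lambda(Z_1)+\lambda(Z_2)<11\mu$, which is false. So by (8) and symmetry we may assume that $(W\cup Z_1)\cap Z$ is light. The choice of $W$ gives $\lambda(W\cup Z_1)\ge\lambda(W)$. By submodularity and (5),
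$$\lambda'(X_1\cup Z_1)\ge\lambda'(X_1)+\lambda'(X\cup Z_1)-\lambda'(X)\ge2s,$$
a contradiction. ∎

**6.4.** Call a sequence of members of $\mathcal M$ *tall* if its branch-width tends to infinity and the following holds for some function $g$: for each $\ell$, in all sufficiently late terms, $\lambda(Z)\le\ell$ implies $\min(|Z|,|E-Z|)\le g(\ell)$. If branch-width is unbounded on $\mathcal M$, a tall sequence exists by (F4). Deleting or contracting boundedly many elements of each term preserves tallness.

We suppress the index of the sequence and pass to subsequences freely. A *bounded* set has size bounded independently of the index, uniformly over any family under discussion. *Many* means a number tending to infinity. Since the ranks of the terms tend to infinity, a set of bounded rank is bounded.

For a bounded set $Y$, put
$$\rho(Y)=\min\{\lambda(W):Y\subseteq W,\ |W|\le|E|/2\}.$$
Call $Y$ *tight* if $\rho(Y)=\lambda(Y)$. The minimum is attained by a bounded tight set. By (5), if we delete and contract elements of a tight set, what remains of it is tight.

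**6.5. Lemma.** *In a tall sequence, $N$ has many disjoint bounded circuits $C$, each containing a three-element set $T$ with $\rho_{N/(C-T)}(T)\ge2$.*

*Proof.* Direct sums and 2-sums preserve any bound of at least two on branch-width. So some 3-connected node $M_1$ in the decomposition (F2) of a component of $M$ has branch-width tending to infinity.

Repeatedly choose a cocircuit by 6.3 and contract it. This gives many disjoint cocircuits of $M_1$, say $k$, whose union has rank at most $k\gamma$. By 6.2, at least half have rank at most $2\delta\gamma$.

Let $D$ be one of these. Each element of $M_1$ stands for a piece of $M$, either itself or the elements of an attached subtree. The union of the pieces of $D$ has bounded connectivity and unbounded complement, so it is bounded. It contains a circuit $C$ of $N$ meeting every one of these pieces. We can realize $M_1^*$ as a minor of $N$ with $D\subseteq C$. Its 3-connectivity then gives $\rho(C)\ge2$.

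Suppose that every three-element set $T\subseteq C$ lies in a bounded set $W_T$ of connectivity at most one in $N/(C-T)$. Let $R$ be the complement of $C\cup\bigcup W_T$. Then $\kappa(C,R)\ge2$. By (F1), there is a minor in which $C$ is a circuit and $\sqcap(C,R)\ge2$. Contract a basis of $C$ modulo $R$. What remains of $C$ is a circuit of rank at least two, spanned by $R$. Contract it further to a triangle $T$. Then $\sqcap(T,R)=2$ in a minor of $N/(C-T)$, contrary to the choice of $W_T$. ∎

**6.6. Lemma.** *Suppose a tall sequence exists. Then for every $j$ there is a tall sequence with a set $X=T_1\cup\dots\cup T_j$ such that each $T_i$ is a triangle of $N/(T_1\cup\dots\cup T_{i-1})$, and $\rho(X)=2j$.*

*Proof.* Call these data a *$j$-system*. Note that $\operatorname{rk}_NX=2j$. A $0$-system exists, and we pass from $j$ to $j+1$.

Say that a $j$-system has *level $\pi$* if there are many disjoint bounded sets $F\subseteq E-X$ with $\sqcap_N(F,X)\ge\pi$. Every system has level $0$, and none has level above $2j$. Choose a $j$-system with the largest possible level $\pi$.

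Apply 6.5 to $N/X$. For each resulting pair $(C,T)$, the set $J=C-T$ is independent in $N/X$, so contracting it does not change $N|X$. If $\rho_{N/J}(X\cup T)\ge2j+2$ for some pair in infinitely many terms, we have a $(j+1)$-system. Otherwise every pair has a bounded set $W_C\supseteq X\cup C$ with
$$\lambda_{N/J}(W_C-J)\le2j+1.$$

By the sunflower lemma, many of these sets have the form $W_C=K\cup P_C$, where $K\supseteq X$ is common to them and $K$ and all the $P_C$ are pairwise disjoint. By 6.1, the circuits of $M$ that meet $K$ and have size at most $\max|W_C|$ cover a set of bounded rank, hence a bounded set. Discarding boundedly many pairs, we may therefore assume that $C\subseteq P_C$ and that $P_C$ is skew to $K$ in $M$. We may also assume that
$$d=\sqcap_N(P_C,K)-\sqcap_N(P_C,X)$$
is the same for all pairs. Since $\operatorname{rk}_{N/K}P_C=\operatorname{rk}_{N/X}P_C-d$, formula (4) and skewness in $M$ give
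$$\lambda_{N/J}(W_C-J)=\lambda(K)-d+\lambda_{N/(X\cup J)}(P_C-J).$$
The last term is at least two, by the choice of $T$. Hence $\lambda(K)\le2j+d-1$.

Choose a bounded tight set $K'\supseteq K$ with $\lambda(K')\le\lambda(K)$. In $N$, put $V=\langle K'\rangle\cap\langle E-K'\rangle$, so that $\dim V\le2j+d-1$. Pair sets $P_C$ with sets $F$ witnessing the level. This gives many disjoint bounded sets $F\cup P_C$ outside $K'$. The span of each meets $V$ in dimension at least $\pi+d$: the set $F$ supplies $\pi$ dimensions inside $\langle X\rangle$, and $P_C$ supplies $d$ dimensions modulo $\langle X\rangle$.

We have $\kappa(X,E-K')=2j$. Use (F1) to remove $K'-X$, keeping the restrictions of $N$ to $X$ and to $E-K'$, so that $E-K'$ now spans $X$. As $K'$ was tight, the result is again a $j$-system. In it, $\langle X\rangle$ is a $2j$-dimensional subspace of the image of $V$. Therefore
$$\sqcap(F\cup P_C,X)\ge(\pi+d)+2j-(2j+d-1)=\pi+1.$$
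This contradicts the choice of $\pi$. ∎

**6.7. Proof of Theorem 3.2.** Suppose that branch-width is unbounded on $\mathcal M$, and take a $j$-system with $j$ fixed and very large. We claim that $N|X$ has a direct sum of $s$ triangles as a minor.

Two elements from each $T_i$ form a basis of $X$, and the tableau is block triangular. So the subtableau on any subsequence of the triples still has each triple a triangle modulo its predecessors. By 4.3(b), take a long subsequence whose cuts have connectivity at most $w=18t$. A run of $w+1$ consecutive triples has nullity $w+1$ modulo its predecessors, so it contains a circuit.

Choose circuits in many disjoint runs and apply 4.4. After contracting some of them, $s$ later ones are mutually skew. Inside each of these, choose a circuit of the contraction that meets the last triple it uses. This circuit contains the whole triple, since the triple is a circuit modulo everything before it. Contracting these circuits to triangles proves the claim.

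Perform these operations in $N$, obtaining $N'$, and let $X_1$ be the union of the triangles. The set $X$ was tight and spanned by $E-X$. Hence $X_1$ is tight and $\rho(X_1)=2s$. By (F5), $N'\setminus X_1$ has a circuit $X_2$ whose size tends to infinity. A set of connectivity less than $2s$ containing $X_1$ and avoiding $X_2$ would be bounded, by tallness. So $\kappa(X_1,X_2)\ge2s$, contrary to 5.5. This proves that branch-width is bounded.

Finally, suppose that the circuits of $N$ shatter a very large set. In a branch-decomposition of bounded width, the subtree spanning this set has a path with many branching vertices. Cutting along that path gives a long marked path of the first kind and of bounded width, contrary to 5.4. By (F6), $N$ has at most $(n+1)^d$ circuits for a constant $d$. Their complements are the hyperplanes of $M$. This proves Theorem 3.2, and with it Theorem 1.4. ∎
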